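\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[sort,compress]{cite}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill $\blacksquare$}

\begin{document}

\title{{\huge Average Consensus on Time-Varying Digraphs with Unbounded
Connectivity Periods and Delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Ishii showed that a surplus-based algorithm achieves uniform
average consensus exactly when the time-varying digraph is strongly
connected over all windows of some fixed length. In this note the bound
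on the windows is removed. The $n$ agents are anonymous and
deterministic and do not know $n$; messages may have unbounded finite
delays but are not lost. If each agent can identify its current
out-neighbors by private labels, two scalars and an ordered list of
these labels suffice: the states converge to the average from every
starting time if and only if the edges that recur forever form a
strongly connected digraph. When windows and delays are at most $K$, our
bound on the convergence time is linear in $K$, although in general
exponential in $n$. If each agent knows only its out-degree, a second
algorithm finds the exact average in finite time under the same
graphical condition. When $K$ exists, it takes $O(n^2K)$ steps and
stores $O(n)$ real numbers and $O(n^2\log(nK))$ bits. We also prove
that, with out-degrees only and no common clock, order $\log K$ bits are
necessary.
\end{abstract}

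\section{Introduction} \label{Sec_Intro}

In the average consensus problem, $n$ agents hold states
$x(k)=[x_1(k)\ \cdots\ x_n(k)]^T\in\mathbb{R}^n$ at times
$k=0,1,2,\ldots$ and exchange messages with their neighbors. The aim is
a local update rule under which $x(k)$ tends to $x_a\one$, where
$\one:=[1\ \cdots\ 1]^T$ and $x_a:=\one^Tx(0)/n$. Classical rules
require a balanced network \cite{OlfMur}.

Cai and Ishii \cite{CaiIshii} dispensed with balance on time-varying
digraphs by giving each agent a second variable, called surplus. Their
Theorem~1 states that the resulting algorithm achieves uniform average
consensus if and only if the network is \emph{jointly} strongly
connected: for some period $K$, the union of any $K$ consecutive
digraphs is strongly connected. No rate is given. Push-sum
\cite{KDG,BBTTV} converges under the same condition, with a time bound
of order $n^{nK}$ up to polynomial factors \cite{NedOls}. It has been
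extended to bounded delays \cite{HadCha} and to windows that grow
logarithmically with time \cite{OPS}.

Information can spread under a much weaker condition, namely that the
edges which appear infinitely often form a strongly connected digraph.
We call such a network \emph{recurrently} strongly connected. Links may
then be absent for arbitrarily long, and some may vanish for good
without the agents ever learning which. This condition is insufficient
even for the standard consensus iteration \cite{Mor}.
Section~\ref{Sec_Ex} gives a network of four agents on which both
push-sum and the algorithm of \cite{CaiIshii} need time exponential in
$K$, and fail when the windows grow linearly.

Our main contribution is to make recurrent strong connectivity, which is
necessary for any algorithm, also sufficient at a small cost in memory.
Arbitrary finite delays are allowed, but message losses are not.
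\begin{enumerate}
\item Suppose, as in \cite{CaiIshii}, that agents know their current
out-neighbors. Then a state, a surplus and an ordered list of
out-neighbors suffice, with two numbers per message. The error decays
geometrically in the number of connected windows, however long these
are. For period $K$ and no delays, relative accuracy $\varepsilon\le1/2$
is reached in $Kn^{n+O(1)}\log(1/\varepsilon)$ steps
(Theorem~\ref{thm:scalar}).
\item Suppose that agents know only their out-degrees. Then fewer than
$n$ integer surpluses per agent, together with tables of their values,
give the exact average after $O(n^2)$ windows. The memory is logarithmic
in $K$, and it is independent of $K$ if out-neighbors are known
(Theorem~\ref{thm:exact}).
\item With out-degrees only, neither a bounded conserved mass nor a
memory independent of $K$ can do the job. For agents without a common
clock, the logarithm in the second result is optimal
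(Theorem~\ref{thm:limits}).
\end{enumerate}

We note that averaging under recurrent connectivity is known to be
possible with larger resources. With unique identifiers one can flood
all initial values; see \cite{TopKri} for this and related algorithms.
Anonymous agents that know their out-degrees can use history trees,
which stabilize in $2n-2$ windows even in asynchronous directed networks
\cite[Sections~3.3 and 3.6]{Vig}; see also \cite{DV26}. Their memory and
messages, however, grow with the elapsed time. The finite-state version
in \cite{DV24} treats undirected networks with a period $K$, takes
$K(2n^2+n)$ steps, and has a memory bound polynomial in $n$ and $K$.
Theorem~\ref{thm:exact} keeps this order of time, reduces the dependence
of the memory on $K$ to a logarithm, and covers digraphs, delays and
unbounded windows. It does not match the linear time of \cite{Vig}.

Several ingredients are borrowed. Our first algorithm uses the weighted
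mean of push-sum. Serving outgoing edges in turn is the rotor-router
principle \cite{PDDK}, which has been applied to quantized averaging on
static digraphs \cite{RikHad} and to the exploration of undirected
graphs with transient edges \cite{GFMS}. The value of keeping weights
away from zero is known from \cite{TouNed}, and our Lyapunov estimate
adapts the sorting argument of \cite{NOOT}. The new step is to show that
our sending rule moves a fixed weight across every cut within a bounded
number of windows. Our second algorithm recovers the frequencies of
agent types from conservation equations, as do \cite{Vig,BDV}. The
closest of these is \cite{BDV}, which collects independent equations
from cut tests in undirected networks that are connected at every step,
given a size bound or a leader. What we add is a test that succeeds as
soon as a single message crosses a directed cut, and a way to chain such
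tests without any timing information.

The note is arranged as follows. Section~\ref{Sec_Prob} sets up the
problem, and Section~\ref{Sec_Alg} describes the two algorithms.
Section~\ref{Sec_Prf} contains the theorems and their proofs.
Section~\ref{Sec_Ex} works out an example, and Section~\ref{Sec_Concl}
concludes.

\section{Average Consensus Problem} \label{Sec_Prob}

We use the graph notation of \cite{CaiIshii}. A \emph{dynamic digraph}
$\cG(k)=(\cV,\cE(k))$ has nodes $\cV=\{1,\ldots,n\}$, $n\ge2$, and no
self-loops. An edge $(i,h)\in\cE(k)$ lets agent $i$ send a message to
agent $h$ at time $k$, and $\cN_i^-(k):=\{h:(i,h)\in\cE(k)\}$ is the set
of out-neighbors. Let
\[
D:=\max_{i\in\cV}\Big|\bigcup_{k}\cN_i^-(k)\Big|\le n-1 .
\]
For a time interval $I$, the union digraph $\cG(I)$ has the edges
$\bigcup_{k\in I}\cE(k)$. We say that $\cG(k)$ is \emph{jointly strongly
connected}, with period $K$, if $\cG([k,k+K-1])$ is strongly connected
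for all $k$. It is \emph{recurrently strongly connected} if
$\cG([k,\infty))$ is strongly connected for all $k$; equivalently, the
edges occurring infinitely often form a strongly connected digraph.

Each occurrence of an edge has a finite \emph{delay}. A message sent at
time $k$ with delay $\tau\ge0$ arrives at time $k+\tau$ and enters the
receiver's update from time $k+\tau$ to $k+\tau+1$. Messages may
overtake one another. In \cite{CaiIshii} all delays are zero.

All agents run the same deterministic rule. They have no identifiers, no
access to $k$, and no knowledge of $n$, $D$, $K$ or the delays. We
consider two assumptions on their local information.
\begin{description}
\item[(I1)] Agent $i$ knows the members of $\cN_i^-(k)$ through private
labels that do not change with time, and may address them individually.
\item[(I2)] Agent $i$ knows only $|\cN_i^-(k)|$, and all its
out-neighbors get the same message.
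\end{description}
The algorithm of \cite{CaiIshii} is formulated under (I1).

\begin{defn} \label{defn:ac}
Let an algorithm be started at time $k_0$, and put
$x_a=\one^Tx(k_0)/n$. The network achieves \emph{average consensus} if
$x(k)\to x_a\one$ for all $k_0$ and $x(k_0)$. It achieves \emph{uniform
average consensus} if, given $c_1,c_2>0$, there is $k_1$ independent of
$k_0$ such that $\|x(k_0)-x_a\one\|_\infty<c_1$ implies
$\|x(k)-x_a\one\|_\infty<c_2$ for all $k\ge k_0+k_1$.
\end{defn}

Unlike the definition in \cite{CaiIshii}, this one concerns the states
alone. Our surpluses start from prescribed values and need not vanish.

We measure progress in \emph{rounds}. Put $t_0:=k_0$, and let $t_{r+1}$
be the least $t>t_r$ such that $\cG([t_r,t-1])$ is strongly connected
and every message that can be sent in $[k_0,t_r-1]$ arrives before time
$t$. Round $r+1$ is the interval $[t_r,t_{r+1}-1]$, and
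$r(k):=\max\{r:t_r\le k\}$ counts the completed rounds. Recurrent strong
connectivity is equivalent to $r(k)\to\infty$. With period $K$ and
delays at most $\bar\tau$, each round has length at most
$\max\{K,\bar\tau\}$.

The necessity of the connectivity conditions is standard.

\begin{lem} \label{lem:nec}
For any algorithm, average consensus requires recurrent strong
connectivity, and uniform average consensus requires joint strong
connectivity.
\end{lem}
\emph{Proof.} Let $I$ be an interval starting at $k_0$ for which
$\cG(I)$ is not strongly connected. Some nonempty proper subset $\cU$ of
$\cV$ has no incoming edge during $I$. Compare the initial state $0$
with the one that is $0$ on $\cU$ and $1$ elsewhere. The agents in $\cU$
behave identically throughout $I$, while the averages differ by at least
$1/n$. Take $I=[k_0,\infty)$ for the first claim. For the second, take
arbitrarily long finite $I$, with $c_1=2$ and $c_2=1/(2n)$. \done

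\emph{Problem:} Under (I1) and under (I2), achieve average consensus on
every recurrently strongly connected dynamic digraph, with little memory
and with a rate that depends on time only through $r(k)$.

None of the estimates below depends on $k_0$, so we set $k_0=0$.

\section{Surplus-Based Averaging Algorithms} \label{Sec_Alg}

We describe one algorithm for each assumption and establish its basic
properties.

\subsection{Algorithm 1: one surplus, under (I1)}

Agent $i$ stores its state $x_i$, a surplus $s_i$, and an ordered list
$\cQ_i$ of the out-neighbors it has met. Initially $s_i=1$ and $\cQ_i$
is empty. The agent attaches the weight $1+s_i$ to its state and may
give away only the part $s_i$. Write $d_i$ for the current length of
$\cQ_i$ and $p_{ih}\in\{1,\ldots,d_i\}$ for the position of $h$ in it.
Call $h$ \emph{funded} if
\begin{equation} \label{eq:funded}
p_{ih}\le d_is_i .
\end{equation}
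At time $k$, agent $i$ goes through three stages.
\begin{enumerate}
\item \emph{Listing.} Append the unlisted members of $\cN_i^-(k)$ to
$\cQ_i$.
\item \emph{Sending.} Simultaneously send to every funded
$h\in\cN_i^-(k)$ a \emph{packet} of value $x_i$ and weight $1/d_i$.
Subtract the total weight sent from $s_i$. Move the neighbors just
served to the end of $\cQ_i$, keeping the order of the others.
\item \emph{Updating.} If packets with values $\xi_q$ and weights $w_q$
arrive, set
\begin{equation} \label{eq:update}
x_i\leftarrow\frac{(1+s_i)x_i+\sum_qw_q\xi_q}{1+s_i+\sum_qw_q},
\qquad\text{and then}\qquad s_i\leftarrow s_i+\sum_qw_q .
\end{equation}
\end{enumerate}
A neighbor that stays absent drifts to the front of the list, and the
weight $1/d_i$ is kept for it. Hence busy links cannot drain the share
of a rare link, and a link that has vanished ties up only its own share.
There is no parameter to tune. The weights do not depend on $x$, and all
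states remain in the convex hull of the initial ones.

By a \emph{carrier} we mean either an agent, with weight $1+s_i$ and
value $x_i$, or a packet in transit. Let $\sigma_i(k)$ be $s_i(k)$ plus
the weight in transit to $i$ at the beginning of step $k$, and put
$\sigma(\cU):=\sum_{i\in\cU}\sigma_i$. An interval is \emph{settled} if
every edge occurring in it has already occurred before it. Subintervals
of a settled interval are settled.

\begin{lem} \label{lem:prop1}
Algorithm~1 has the following properties.
\begin{description}
\item[(i)] At all times $s_i\ge0$ and $\sigma(\cV)=n$. There are at most
$n(D+1)$ carriers, each of weight at least $1/D$. Their total weight is
$2n$ and their weighted mean value is $x_a$.
\item[(ii)] Let $m\ge2$ consecutive rounds form a settled interval.
Suppose that the edge $(i,h)$ occurs in the last of them but carries no
packet in any of them. Then $\sigma_i<1$ at the start of each of the
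first $m-1$ rounds, and at most $D-1$ packets are sent to $i$ during the
first $m-2$ rounds.
\end{description}
\end{lem}
\emph{Proof.} (i) At most $d_is_i$ neighbors are funded, so $s_i$ stays
nonnegative. Sending splits a carrier into carriers of the same value,
and (\ref{eq:update}) merges carriers at their weighted mean. Both
preserve the total weight and the weighted sum of values. The packets in
transit weigh at most $n$ in total, so there are at most $nD$ of them.

(ii) We first check that a funded neighbor $h$ stays funded until it is
served. Listing and updating can only increase $d_is_i$. If a sending
stage serves $a$ neighbors ahead of $h$ and $b$ behind it, then
$p_{ih}+b\le d_is_i$ beforehand. Afterwards the two sides of
(\ref{eq:funded}) are $p_{ih}-a$ and $d_is_i-a-b$, so the inequality
persists.

Let $k$ be the start of one of the first $m-1$ rounds, and let
$(i,h)\in\cE(k')$ with $k'$ in the last round. Since the interval is
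settled, $h$ is listed before time $k$. It is not funded at the sending
stage of time $k'$, hence at no moment from time $k$ until then. All
neighbors served in the meantime are thus ahead of $h$. Consequently the
quantity $p_{ih}/d_i-s_i$ is unchanged by sending, is not increased by
listing, and drops by the weight of each arrival. It starts at no more
than $1-s_i(k)$ and stays positive. Therefore
\begin{equation} \label{eq:starve}
s_i(k)+\big(\text{weight arriving at $i$ during }[k,k'-1]\big)<1 .
\end{equation}
Every packet sent before the start of the $(m-1)$st round arrives before
$k'$. So (\ref{eq:starve}) gives $\sigma_i(k)<1$. With $k$ the start of
the first round, it also shows that the packets sent to $i$ in the first
$m-2$ rounds weigh less than $1$ in total. There are thus fewer than $D$
of them. \done

\subsection{Algorithm 2: integer surpluses, under (I2)}

Here a surplus counts tokens received minus tokens sent, so that it sums
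to zero over the network once all tokens have arrived. Each such surplus
gives a linear equation for the frequencies of the different kinds of
agents. Equations are added until the frequencies are determined.

A \emph{record} of depth $l\ge0$ is a vector
$\rho=(\rho_0,\ldots,\rho_l)\in\mathbb{R}\times\mathbb{Z}^l$. A
probability vector $\pi$ on a finite set $R$ of such records is
\emph{balancing} if
\begin{equation} \label{eq:balance}
\sum_{\rho\in R}\pi(\rho)\rho_j=0,\qquad j=1,\ldots,l .
\end{equation}
A \emph{layer} of depth $l$ is a triple $L=(f,v,R)$ consisting of a flag
$f\in\{0,1\}$, a version $v\in\mathbb{Z}_+$, and a finite set $R$ of
records of depth $l$, called its table. The layer is \emph{ambiguous} if
$f=1$, $|R|\ge l+2$, and some balancing vector on $R$ has a zero entry.
In that case a rule common to all agents selects one such vector
$\pi_L$.

Agent $i$ stores a \emph{stack} $(L_0,\ldots,L_m)$, where
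$L_l=(f_l,v_l,R_l)$ has depth $l$, and surpluses
$s_i^1,\ldots,s_i^m\in\mathbb{Z}$. Its \emph{own record} of depth $l$ is
$\rho_i^l:=(x_i(0),s_i^1,\ldots,s_i^l)$; the rules below keep it in
$R_l$. The initial stack has the single layer $(1,0,\{\rho_i^0\})$. The
following rule is applied immediately after every change of a layer.
\begin{description}
\item[(R)] When $L_l$ changes, delete the layers and surpluses of depth
greater than $l$. If the new $L_l$ is ambiguous, set $s_i^{l+1}=0$ and
create the layer $L_{l+1}=(0,0,\{\rho_i^{l+1}\})$.
\end{description}
Thus all layers of a stack are ambiguous except the last, which is not.
For $1\le l\le m$, the agent is a \emph{source} at depth $l$ if
$\pi_{L_{l-1}}(\rho_i^{l-1})=0$, and a \emph{sink} otherwise. To
\emph{book} an integer $c\ne0$ at depth $l$ means to add $c$ to $s_i^l$
and then replace $L_l$ by $(f_l,v_l+1,\{\rho_i^l\})$. Booking $0$ does
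nothing. At time $k$, agent $i$ proceeds as follows.
\begin{enumerate}
\item \emph{Sending.} If $f_m=0$ and the agent is a source at depth $m$,
it books $-|\cN_i^-(k)|$ at depth $m$ and marks its message with a
\emph{token}. In either case it then sends its stack to all
out-neighbors.
\item \emph{Receiving.} Arriving messages are processed one at a time,
in an order fixed by their contents. Let a message contain the stack
$(L'_0,\ldots,L'_{m'})$. For $l=0,1,\ldots,m'$, replace $L_l$ by
\[
\big(\max\{f_l,f'_l\},\ \max\{v_l,v'_l\},\ R\cup\{\rho_i^l\}\big),
\]
where $R$ is the table with the larger version, or $R_l\cup R'_l$ if the
versions are equal. Leave this loop as soon as the new $L_l$ differs
from $L'_l$. Then, if the message has a token and $L_l=L'_l$ for all
$l<m'$, book $+1$ at depth $m'$; if moreover the agent is a sink at that
depth, set $f_{m'}=1$.
\item \emph{Updating.} If the last table has exactly one balancing
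vector $\pi$, set $x_i=\sum_\rho\pi(\rho)\rho_0$. Otherwise set
$x_i=x_i(0)$.
\end{enumerate}
The loop is well defined: if it reaches $l\ge1$, then $L_{l-1}=L'_{l-1}$
is ambiguous, so $L_l$ exists.

Under (I1) we also consider a \emph{labeled version}. There a source
attaches a token to the message for $h$ only if it has sent no token to
$h$ since its last layer was created. It books minus the number of
tokens actually sent.

For layers of equal depth, write $(f,v,R)\preceq(f',v',R')$ if $f\le f'$
and either $v<v'$, or $v=v'$ and $R\subseteq R'$. For stacks, write
$P\preceq P'$ if $P$ is an initial segment of $P'$, or if
$L_l\preceq L'_l$ at the first depth where they differ. These are
partial orders, and discarding all layers of depth greater than a given
$l$ preserves the order of stacks.

\begin{lem} \label{lem:prop2}
Both versions of Algorithm~2 have the following properties.
\begin{description}
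\item[(i)] Every change of an agent's stack increases it. On leaving the
receiving loop, the agent's stack is at least the one in the message.
\item[(ii)] Every table has at most $n$ records, and every depth is at
most $n-1$. Within a stack, each record of $R_l$, $l\ge1$, extends a
record of $R_{l-1}$.
\end{description}
\end{lem}
\emph{Proof.} (i) Merging, booking and raising a flag each increase one
layer and leave those of smaller depth intact. The loop ends either with
the received stack as an initial segment, or at a first difference with
$L'_l\preceq L_l$.

(ii) Call $(L_0,\ldots,L_{l-1},v_l)$ the \emph{key} of the table $R_l$.
An agent's own record of depth $l$ is altered or deleted only when its
key changes, and by (i) an agent never returns to an earlier key. So
each agent has at most one own record under a given key. Records are
copied only under the same key. Hence a table consists of own records
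under its key, which gives the first and last claims. An ambiguous layer
has depth at most $|R|-2\le n-2$, which gives the second. \done

\section{Convergence Results and Proofs} \label{Sec_Prf}

We now state the main results.

\begin{thm} \label{thm:scalar}
Assume (I1) and arbitrary finite delays. With Algorithm~1, the network
achieves average consensus if and only if $\cG(k)$ is recurrently
strongly connected. In that case, for all $k$,
\begin{equation} \label{eq:rate}
\|x(k)-x_a\one\|_2^2\le
3\Big(1-\frac{1}{n^2D(D+1)}\Big)^{\lfloor r(k)/T\rfloor}
\|x(0)-x_a\one\|_2^2,\qquad T:=1+2\sum_{j=0}^{n-2}D^j .
\end{equation}
If all edges of a fixed strongly connected digraph $\cH$ on $\cV$, of
diameter $\Delta$, occur in every round, one may instead take
$T:=1+2n(D+2)^{\Delta+1}$. If the delays are bounded, uniform average
consensus holds if and only if $\cG(k)$ is jointly strongly connected.
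\end{thm}

The last sentence is the counterpart of \cite[Theorem~1]{CaiIshii}. With
period $K$ and delays at most $\bar\tau$, the time given by
(\ref{eq:rate}) is proportional to $\max\{K,\bar\tau\}$. A sublinear
dependence on $K$ is impossible, since edges may be present only once in
every $K$ steps. For bounded $D$ and $\Delta=O(\log n)$, the time is
also polynomial in $n$. The second algorithm is polynomial on all
networks.

\begin{thm} \label{thm:exact}
Assume (I2) and arbitrary finite delays. With Algorithm~2, the network
achieves average consensus if and only if $\cG(k)$ is recurrently
strongly connected. In that case $x(k)=x_a\one$, and no stored variable
changes any more, once $r(k)\ge6n^2$. If every round has length at most
$K$, then each message, and the memory an agent keeps between steps,
fit in $O(n)$ real numbers and $O(n^2\log(nK))$ bits. Under (I1), the
labeled version has the same convergence properties and needs $O(n)$
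real numbers and $O(n^2\log n)$ bits, whatever the lengths of the
rounds.
\end{thm}

The third result explains why the two assumptions call for different
algorithms. Call an algorithm \emph{conservative} if each agent holds a
real \emph{mass} $y_i$, with $y_i(0)=x_i(0)$, such that (a) masses
change only by transfers along edges, the amount (of either sign) being
chosen by the sender, and (b) masses stay bounded in each execution,
whether the network is connected or not. Examples are the algorithm of
\cite{CaiIshii} with $y=x+s$, push-sum with $y$ its numerator, and
Algorithm~1 with $y_i=(1+s_i)x_i/2$. In each of them, convergence to the
average $x_a=0$ entails $y(k)\to0$.

\begin{thm} \label{thm:limits}
Assume (I2) and zero delays.
\begin{description}
\item[(i)] For every conservative algorithm, even one that uses $k$ and
$n$, there is a recurrently strongly connected dynamic digraph on four
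nodes such that $y(k)\not\to0$ for $x(0)=[1\ 1\ {-1}\ {-1}]^T$.
\item[(ii)] Suppose that an algorithm without access to $k$ or $n$
achieves average consensus on all jointly strongly connected dynamic
digraphs with $n\in\{6,8\}$. Let $S$ be the number of different memory
contents, the state included, that occur at an agent in such networks
with period $K$ and initial states in $\{0,1\}$. Then $S>(K/21)^{1/4}$,
so at least $\frac14\log_2K-O(1)$ bits are needed.
\end{description}
\end{thm}

\subsection{Convergence of Algorithm 1}

The key fact is that packets cross every cut at a rate unrelated to the
lengths of the rounds. Let $T$ be either of the values in
Theorem~\ref{thm:scalar}, the second under its stated hypothesis.

\begin{lem} \label{lem:cross}
Let $\cU$ be a nonempty proper subset of $\cV$. In any settled interval
of $T-1$ rounds, a packet is sent from $\cU$ to $\cV-\cU$ or from
$\cV-\cU$ to $\cU$.
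\end{lem}

We first deduce the theorem and then return to this lemma.

\emph{Proof of Theorem~\ref{thm:scalar}.} By Lemma~\ref{lem:nec} and the
bound $\max\{K,\bar\tau\}$ on the length of a round, it suffices to
prove (\ref{eq:rate}). Summing over the carriers $c$, with weights $w_c$
and values $\xi_c$, define
\[
V:=\sum_cw_c(\xi_c-x_a)^2 .
\]
Sending leaves $V$ unchanged. An update (\ref{eq:update}) with result
$\bar\xi$ lowers $V$ by $\sum_cw_c(\xi_c-\bar\xi)^2$, the sum being over
the merged carriers. If $a$ and $b$ are their least and greatest values,
this decrease is at least
\begin{equation} \label{eq:drop}
\frac{(a-\bar\xi)^2+(b-\bar\xi)^2}{D}\ge\frac{(b-a)^2}{2D}.
\end{equation}

Consider a settled interval of $T$ rounds, and let $z_1<\cdots<z_m$ be
the distinct carrier values at its start. We claim that each gap
$(z_j,z_{j+1})$ lies in $[a,b]$ for some update in the interval. If not,
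then by induction on time no carrier value enters the gap, and every
agent stays on its side of it. If both sides contain agents,
Lemma~\ref{lem:cross} provides a packet from one side to the other,
which arrives by the end of the $T$th round. If one side contains no
agent, it initially contains a packet, which arrives in the first round.
Either way an update merges values from both sides, a contradiction.

The gaps inside one $[a,b]$ are disjoint, so their squared lengths sum
to at most $(b-a)^2$. By (\ref{eq:drop}), the Cauchy--Schwarz inequality
and Lemma~\ref{lem:prop1}(i), the decrease of $V$ over the interval is
at least
\[
\frac1{2D}\sum_{j=1}^{m-1}(z_{j+1}-z_j)^2\ge\frac{(z_m-z_1)^2}{2nD(D+1)} .
\]
At the start, $V\le2n(z_m-z_1)^2/4$, because the total weight is $2n$
and $x_a$ is the weighted mean. So $V$ is multiplied by at most
$1-\gamma$, where $\gamma:=1/(n^2D(D+1))$.

Group the rounds into consecutive blocks of $T$. At most $nD$ different
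edges ever occur, so all but $nD$ blocks are settled. Since
$(1-\gamma)^{nD}\ge1-nD\gamma\ge3/4$, we obtain
$V(k)\le\frac43(1-\gamma)^{\lfloor r(k)/T\rfloor}V(0)$. Finally,
$V(k)\ge\|x(k)-x_a\one\|_2^2$ and $V(0)=2\|x(0)-x_a\one\|_2^2$. \done

\emph{Proof of Lemma~\ref{lem:cross}.} Case 1: the general value of $T$.
Put $T_1:=2$ and $T_m:=DT_{m-1}+2$, so that $T_{n-1}=T-1$. As
$\sigma(\cV)=n$, one side of the cut has $\sigma$-value at least its
size. It is therefore enough to prove the following.

\emph{Claim.} Let $|\cU|=m\in[1,n-1]$, and let $\sigma(\cU)\ge m$ at the
start of a settled interval of $T_m$ rounds. Then a packet is sent out
of $\cU$ in this interval.

We use induction on $m$. Suppose that no packet is sent out of $\cU$.
Then $\sigma(\cU)\ge m$ throughout the interval. The last round contains
an edge $(i,h)$ with $i\in\cU$ and $h\notin\cU$, and
Lemma~\ref{lem:prop1}(ii) applies to it. For $m=1$ this gives
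$\sigma(\cU)=\sigma_i<1$ at the start, a contradiction. For $m\ge2$,
divide the first $T_m-2$ rounds into $D$ blocks of $T_{m-1}$ rounds. At
most $D-1$ packets are sent to $i$ in these rounds, so in some block
there is none. No packet is sent out of $\cU-\{i\}$ in that block. At
its start $\sigma_i<1$, and hence $\sigma(\cU-\{i\})>m-1$. This
contradicts the induction hypothesis.

Case 2: all edges of $\cH$ occur in every round. Suppose that an edge
$(i_0,h_0)$ of $\cH$ carries no packet in a settled interval of $N$
rounds. Let $e_j$ be the number of these rounds in which a packet is
sent to $j$. Take an edge $(i,j)$ of $\cH$, and let it carry packets in
exactly $c$ rounds; thus $c\le e_j$. The other rounds form at most $c+1$
runs of consecutive rounds. By Lemma~\ref{lem:prop1}(ii), each run has
at most $D+1$ rounds in which a packet is sent to $i$, and at most one
round that starts with $\sigma_i\ge1$. Hence
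\begin{equation} \label{eq:chain}
e_i+1\le(D+2)(c+1)\le(D+2)(e_j+1),
\end{equation}
and at most $2e_j+1$ rounds start with $\sigma_i\ge1$.

For $(i_0,h_0)$ we have $c=0$, so $e_{i_0}+1\le D+2$. Applying
(\ref{eq:chain}) along shortest paths to $i_0$ gives
$e_j+1\le(D+2)^{\Delta+1}$ for every $j$. Every agent has an outgoing
edge in $\cH$, and every round starts with $\sigma_i\ge1$ for some $i$.
Thus $N<2n(D+2)^{\Delta+1}=T-1$. In $T-1$ rounds, then, every edge of
$\cH$ carries a packet, and one of these edges leaves $\cU$. \done

\subsection{Convergence of Algorithm 2}

Assume that $\cG(k)$ is recurrently strongly connected. Call a property
of agents \emph{contagious} if it is never lost and is acquired by
processing a message from an agent that had it when sending. Suppose
that some, but not all, agents have such a property at the start of a
round. That round contains an edge from one of them to another agent,
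and the message arrives by the end of the next round. So all agents have
the property after $2(n-1)$ rounds.

We say that depth $l$ is \emph{final} at time $t$ if there is
$\Pi=(L_0,\ldots,L_l)$ such that, from time $t$ on,
\begin{itemize}
\item every agent's stack begins with $\Pi$, and $f_l=1$;
\item $R_l=\{\rho_i^l:i\in\cV\}$;
\item the vectors $s^j:=[s_1^j\ \cdots\ s_n^j]^T$, $j=1,\ldots,l$, are
linearly independent and satisfy $\one^Ts^j=0$.
\end{itemize}
These vectors are then constant, since a booking or a deletion would
change $\Pi$.

\begin{lem} \label{lem:final}
In both versions of Algorithm~2, if depth $l$ is final at time $t_r$ and
$L_l$ is ambiguous, then depth $l+1$ is final at time $t_{r+6n-3}$.
\end{lem}

Again we give the proof of the theorem first.

\emph{Proof of Theorem~\ref{thm:exact}.} Necessity is
Lemma~\ref{lem:nec}. Nothing is booked at depth $0$, and having a given
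initial value in $R_0$ is contagious. So depth $0$ is final at
$t_{2(n-1)}$. By Lemmas~\ref{lem:final} and \ref{lem:prop2}(ii), after
at most
\[
2(n-1)+(n-1)(6n-3)<6n^2
\]
rounds some depth $l$ is final with $L_l$ not ambiguous. From then on
all stacks equal $(L_0,\ldots,L_l)$.

Let $\varphi(\rho)$ be the fraction of agents whose own record is
$\rho\in R_l$. This vector is positive, and it is balancing because
$\one^Ts^j=0$. The coefficient matrix of (\ref{eq:balance}) has the same
set of columns as $[s^1\ \cdots\ s^l]^T$, so its kernel has dimension
$|R_l|-l$. If this dimension were at least $2$, the kernel would contain
a nonzero vector with zero sum. Moving from $\varphi$ in that direction
until an entry vanishes would show that $L_l$ is ambiguous. So the
dimension is $1$, the only balancing vector is $\varphi$, and every
agent computes $\sum_\rho\varphi(\rho)\rho_0=x_a$.

For the memory, Lemma~\ref{lem:prop2}(ii) lets us store a stack as at
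most $n$ real numbers in $R_0$, at most $n$ flags and versions, and at
most $n^2$ further records, each given by one integer and a pointer into
the preceding table. If rounds have length at most $K$, then $O(n^4K)$
messages are sent before the stacks stop changing. A version is at most
the number of bookings made in the network, so all versions and
surpluses are $O(n^4K)$ in absolute value. This gives
$O(n^2\log(nK))$ bits.

In the labeled version, fix $(L_0,\ldots,L_{l-1})$. By
Lemma~\ref{lem:prop2}(i), each agent creates a layer on top of these
layers at most once. Each edge thus carries at most one token belonging
to them, and they give rise to at most $2n^2$ bookings at depth $l$. All
stored integers are therefore $O(n^2)$. Remembering which out-neighbors
have had a token costs one bit for each. \done

\emph{Proof of Lemma~\ref{lem:final}.} Call an agent \emph{current}, at
any moment of the execution, if its stack begins with $\Pi$. We proceed
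in three steps.

Step 1: conservation of tokens. All agents are current from $t_r$ on. By
Lemma~\ref{lem:prop2}(i), at every moment each stack, cut off after
depth $l$, is therefore at most $\Pi$. It follows that a current agent
remains current. It also follows that the receiving loop for a message
from a current agent cannot stop at a depth $\le l$, because the
receiver would then exceed $\Pi$. So the receiver becomes current, if it
was not, and merges the layer of depth $l+1$.

When an agent becomes current, (R) sets $s_i^{l+1}=0$. This surplus is
never deleted afterwards, and $\rho_i^l$ no longer changes. Each agent
thus has a fixed role at depth $l+1$. Both sources and sinks exist,
since $R_l$ is the set of own records and $\pi_{L_l}$ has both zero and
nonzero entries. In the rest of the proof, tokens, flags and versions
are those of current agents at depth $l+1$. By the above, each token is
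booked once by its sender and once, on arrival, by its receiver. Current
agents make no other bookings at this depth, because booking a received
token requires agreement of the first $l+1$ layers.

Step 2: agreement on the new layer. Round $r+1$ contains an edge from a
source to a sink. Either that source already has flag $1$, or it sends a
token over this edge (in the labeled version, possibly at an earlier
time). So some agent has flag $1$ at $t_{r+2}$. Having flag $1$ is
contagious, hence no token is sent from $t_{r+2n}$ on, and all tokens
have arrived by $t_{r+2n+1}$. From then on $s^{l+1}$ is constant, and
$\one^Ts^{l+1}=0$ by Step~1.

Let $v^*$ be the largest version held by an agent at that time. No
message has a larger one and there are no further bookings, so $v^*$ is
never exceeded. Holding it is contagious, and all agents hold it at
$t_{r+4n-1}$. An agent never books after it has acquired version $v^*$.
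Tables of version $v^*$ therefore contain only the ultimate own records.
Each such record is in its owner's table, and having it in a table of
version $v^*$ is contagious. From $t_{r+6n-3}$ on, every agent thus has
the layer $(1,v^*,\{\rho_i^{l+1}:i\in\cV\})$.

Step 3: independence. Define $\eta\in\mathbb{R}^n$ by
\[
\eta_i:=\frac{\pi_{L_l}(\rho_i^l)}{|\{h\in\cV:\rho_h^l=\rho_i^l\}|}.
\]
By (\ref{eq:balance}), $\eta^Ts^j=0$ for $j=1,\ldots,l$. The vector
$\eta$ vanishes on sources and is positive on sinks. Sinks send no
tokens, so their new surpluses are nonnegative. The first flag was
raised by a sink that had booked a token. Hence $\eta^Ts^{l+1}>0$, and
$s^{l+1}$ is not in the span of $s^1,\ldots,s^l$. \done

\subsection{Limitations under (I2)}

Both parts of Theorem~\ref{thm:limits} rest on one observation: an agent
of out-degree one that receives nothing cannot tell who is listening to
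it. Part (ii) combines this with the familiar comparison of networks
made of indistinguishable copies of agents; cf.\ \cite{HOT}.

\emph{Proof of Theorem~\ref{thm:limits}.} (i) We build the digraphs in
stages $j=1,2,\ldots$. At the start of an odd stage, consider the
continuation in which $(1,2)$ is the only edge forever. As $y_1$ is
bounded along it, there are later times $k<k'$ with
$|y_1(k')-y_1(k)|\le2^{-j}$. In the actual stage, use the edge $(1,2)$
until time $k-1$ and the edge $(1,3)$ during $[k,k'-1]$. Agent $1$ makes
the same transfers as in the continuation, so $y_1+y_2$ changes by at
most $2^{-j}$ in total. End the stage with one step having the edges
$(1,2),(2,1),(3,4),(4,3)$. In even stages, exchange the roles of the
pairs $\{1,2\}$ and $\{3,4\}$. The result is recurrently strongly
connected, and $y_1+y_2\ge2-\sum_j2^{-j}=1$ after every stage.

(ii) Suppose that $21S^4\le K$. We use two networks made of pairs, each
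pair consisting of a first and a second agent with equal initial states.
Network $A$ has one pair with state $0$ and two with state $1$. Network
$B$ has two pairs of each kind. We construct stages of at most $7S^4$
steps, such that any two consecutive stages have a strongly connected
union. We maintain the following invariant at the start of each stage:
the memory of an agent, in either network, is determined by its initial
state and its place in its pair. Both dynamic digraphs then have period
$K$, and the invariant contradicts convergence to the different averages
$2/3$ and $1/2$.

In odd stages, the first agents of the $0$-pairs are \emph{senders} and
those of the $1$-pairs are \emph{receivers}. In even stages it is the
other way round. With $M$ to be chosen, a stage has four parts.
\begin{enumerate}
\item[(a)] For $S$ steps, each sender transmits to its partner.
\item[(b)] For $2M$ steps, each sender transmits to one receiver. In an
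odd stage, the senders of $B$ are matched to its receivers throughout,
while the sender of $A$ serves one receiver for $M$ steps and then the
other. In an even stage, both senders of $A$ serve its only receiver
throughout, while both senders of $B$ serve one receiver for $M$ steps
and then the other.
\item[(c)] For $S$ steps there are no edges.
\item[(d)] In one step, all partners exchange messages.
\end{enumerate}
The union of two consecutive stages is strongly connected in both
networks. Up to the end of (c), only the receivers can have differing
observations: a receiver is served in both halves of (b), in the first
only, or in the second only. While served, it gets the same messages in
all three cases (one copy per step in odd stages, two in even stages).
It remains to choose $M$ so that the three cases give the same memory
after (c).

Observe that the stages built so far, followed by at most $7S^4$
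arbitrary steps and then by complete digraphs, form a dynamic digraph of
period $K$. All memory contents reached within such a continuation are
thus among the $S$ contents counted in the statement. We apply the
pigeonhole principle to such continuations.

After (a), a sender's memory lies on a cycle of the map ``transmit and
receive nothing,'' and a receiver's memory lies on a cycle of the idle
map, of length $p\le S$. If a receiver is served continuously from then
on, the pair of memories of sender and receiver enters a cycle of length
$q\le S^2$ within $S^2$ steps. The length of the sender's cycle divides
$q$. Let $M_0\in[S^2,2S^2]$ be a multiple of $q$. After any positive
multiple of $M_0$ steps of service, the receiver has one and the same
memory $z$. Idling from $z$ leads within $S$ steps to a cycle of length
$u\le S$.

Take $M:=puM_0\le2S^4$, so that the stage has $2S+2M+1\le7S^4$ steps. A
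receiver served in both halves ends (b) with memory $z$. So does one
served only in the second half, because after the first half it and the
senders have the same memories as at the start of (b). A receiver served
only in the first half reaches $z$ and then idles for $M+S$ steps. As
$u$ divides $M$, this has the same effect as idling for $S$ steps. The
invariant therefore holds after (c), and (d) preserves it. \done

\section{Numerical Example} \label{Sec_Ex}

The following example can be computed by hand. Take four agents with
$x(0)=[1\ 1\ {-1}\ {-1}]^T$ and no delays. The topology runs through
cycles, each consisting of $g\ge2$ steps with the edges $(1,2),(3,4)$,
one step with $(1,3),(3,1)$, and one step with $(2,1),(4,3)$. For fixed
$g$ the period is $K=g+2$.

Consider the algorithm of \cite{CaiIshii} with all weights and gains
equal to $1/4$, as in the example of that paper. Its surpluses are
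nonnegative and its states are at least $-1$, so the surpluses sum to at
most $4$. Those of agents $1$ and $3$ are halved in each of the first
$g$ steps of a cycle. In push-sum with equal splitting, the numerators
are at most $4$ in absolute value and are halved in the same way. In
both algorithms, the mass $y_1+y_2$ therefore changes by at most
$2^{2-g}$ per cycle. It starts at $2$ and must tend to $0$. For $g=40$,
merely bringing it down to $1$ takes at least $2^{38}$ cycles. If
$g=j+2$ in the $j$th cycle, it never falls below $1$.

Now apply Algorithm~1. By symmetry, $x_3=-x_1$ and $x_4=-x_2$. From the
third cycle on, every cycle starts with $s_1=3/2$, $s_2=1/2$ and
$\cQ_1=(2,3)$. Agent $1$ sends two packets of weight $1/2$ to agent $2$
and keeps the remaining $1/2$ for agent $3$, however large $g$ is. At
the end of the cycle, agent $2$ returns a packet of weight $1$. By
(\ref{eq:update}), one cycle acts as
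\[
\begin{bmatrix}x_1\\x_2\end{bmatrix}\mapsto
\frac1{25}\begin{bmatrix}9&6\\10&15\end{bmatrix}
\begin{bmatrix}x_1\\x_2\end{bmatrix}.
\]
This matrix has spectral radius $(12+\sqrt{69})/25\approx0.812$. It is
the same for all $g\ge2$, even if $g$ varies from cycle to cycle.

\section{Conclusions} \label{Sec_Concl}

For anonymous agents whose messages are delayed but not lost, recurrent
strong connectivity is necessary and sufficient for average consensus,
and little memory is needed to exploit it. When out-neighbors can be
told apart, one surplus and an ordered list give geometric convergence
per round. When only out-degrees are known, integer surpluses give the
exact average in $O(n^2)$ rounds, with a memory whose logarithmic
dependence on the period is optimal for agents without a common clock.
Two questions are left open: whether an algorithm as small as the first
can have a rate polynomial in $n$ on all networks, and whether the
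memory bound of the second can be combined with $O(n)$ rounds.

\end{document}
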